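# ON ADAPTING MATRIX-FREE NEWTON METHODS WITH APPROXIMATE FINITE DIFFERENCES TO AN UNKNOWN PSEUDOSPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite differences of approximate function values give products $Av$ with errors of norm at most $\omega\|v\|$ that need not be linear in $v$. We construct a randomized linear solver for such products that is told only $\omega$ and a bound $L\ge\max\{\|A\|,24\omega\}$. Every solution it returns has backward error at most $2\omega$. Suppose that the $12\omega$-pseudospectrum of $A$ neither contains nor surrounds the origin. Let $g$ be its Green's function at the origin, and set $m=1+1/g$. Then each system costs $O(m\log^2(L/\omega))$ products, apart from a total expected overhead of order $m^5$, up to logarithms, over all right-hand sides. None of these quantities involves the dimension. Conversely, if $\omega\|A^{-1}\|\le 1/12$, a dimension-independent cost bound requires the same condition on the $\omega$-pseudospectrum. We deduce a local convergence theorem for Newton's method in which both the tolerance and the number of function evaluations are independent of the dimension. Arithmetic is exact, and only evaluations are counted.

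**Key words.** matrix-free Newton–Krylov methods, approximate finite differences, inexact Krylov methods, pseudospectra, Green's function, Bergman spaces

**AMS subject classifications.** 65H10, 65F10, 65Y20

## 1. Introduction.

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. We wish to compute a solution $u_*$ of

$$F(u)=0\tag{1.1}$$

at which $J\equiv F'(u_*)$ is invertible. A matrix-free Newton–Krylov method treats the equation $F'(u)s=-F(u)$ using only approximations to products $F'(u)v$. Brown, Walker, Wasyk, and Woodward [3], extending [2], studied products formed from an inexpensive substitute $\tilde F$ for $F$:

$$F'(u)v\approx\frac{\tilde F(u,u+\sigma v)-F(u)}{\sigma}.\tag{1.2}$$

Let $\omega_*$ bound the error in (1.2) for unit vectors $v$ as $\sigma\to0$. They prove local convergence, with GMRES or the Arnoldi method as the inner solver, when

$$n\,\|J^{-1}\|\,\omega_*<1/2.\tag{1.3}$$

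Their only bound on the number of inner iterations is $n$. For a discretized differential equation, both guarantees deteriorate as the mesh is refined. We ask whether a general-purpose solver, given no spectral information, can make both independent of $n$.

Call $q$ an *$\omega$-product* of $A\in\mathbb C^{n\times n}$ with $v$ if

$$\|q-Av\|\le\omega\|v\|.\tag{1.4}$$

The error is otherwise arbitrary and may depend on the whole preceding computation. Products with $A^*$ are unavailable. The *$\tau$-pseudospectrum* of $A$ is $\Lambda_\tau\equiv\{z:\sigma_{\min}(A-zI)\le\tau\}$. If the origin lies in the unbounded component of $\mathbb C\setminus\Lambda_\tau$, let $g_\tau=g_\tau(A)>0$ be the value at the origin of that component's Green's function with pole at infinity. Otherwise set $g_\tau=0$. Then $e^{-g_\tau}$ is the convergence factor in the classical pseudospectral bound for GMRES [8], [19].

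With exact products, GMRES attains this bound without knowing $\Lambda_\tau$, because all polynomial methods search the same space. Under (1.4) this is no longer so. The result depends on which vectors are multiplied, and the Arnoldi vectors can be a bad choice (section 3.2). A solver must therefore discover suitable vectors from products whose errors can conceal or imitate parts of the pseudospectrum.

Our main result, Theorem 2.10, shows that this is possible. Let $L\ge\max\{\|A\|,24\omega\}$ and $\kappa\equiv L/\omega$. A single algorithm, given only $\omega$ and $L$, returns vectors with $\|b-Ax\|\le2\omega\|x\|$. If $g_{12\omega}>0$ and $m\equiv1+1/g_{12\omega}$, it solves $p$ successive systems with an expected number of products at most

$$C\,p\,m\log^2\kappa+C\,m^5\log^{17}(m\kappa),\tag{1.5}$$

where $C$ is an absolute constant. The matrix may be nonnormal, and its pseudospectrum may have any number of components. In Newton's method the second term is incurred once for the entire local iteration (Theorem 2.12). Theorem 3.1 shows that, when $\omega\|A^{-1}\|\le1/12$, no dimension-independent bound can be below $p(1/g_\omega-1)$, even for a method that knows the pseudospectra.

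The closest earlier work is of three kinds. The theory of inexact Krylov methods [9], [17], [20] permits errors of the form (1.4), but it adds up their effects, so that its tolerances depend on the iteration count or the dimension. The pseudospectral analysis in [16] treats one fixed linear perturbation, and the analysis of inexact Chebyshev iteration in [10] uses parameters chosen from spectral bounds. Finally, adaptive and hybrid methods [12], [13], [18] estimate spectral information and then iterate with it. We borrow that outline, but we know of no bound like (1.5) for those methods under (1.4). For exact products, the relation between transp-free product counts and Green's functions is developed in [4].

We use two further tools from elsewhere: weighted estimates for Bergman projections [1], [6], [11], and the maximum-entropy update of totally corrective boosting [21]. The new ingredient is a recurrence that either solves the system quickly or produces a verifiable location of a pseudoeigenvalue.

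Section 2 develops the solver and the local convergence analysis. Section 3 gives the lower bound and examples, and section 4 contains conclusions. Vector norms are Euclidean, $\|\cdot\|_F$ is the Frobenius or Hilbert–Schmidt norm, and $\mathbb D$ is the open unit disc. The letters $C$ and $c$ denote positive absolute constants. Standard facts from potential theory are taken from [15]. All computations other than products are assumed exact.

## 2. The adaptive framework.

Through section 2.5 we scale so that $L=1$. Thus $\|A\|\le1$ and $0<\omega\le1/24$. Define

$$w(z)\equiv\frac4{6-z},\qquad w_0\equiv w(0)=\frac23,\qquad P(w)\equiv4I+w(A-6I).$$

Then $P(w(z))=w(z)(A-zI)$. The disc $|z|\le3/2$ contains $\Lambda_{12\omega}$, and on it $8/15\le|w(z)|\le8/9$.

### 2.1. A test for pseudoeigenvalues.

A closed disc is a *witness* if it contains $w(\lambda)$ for some $\lambda\in\Lambda_{10\omega}$. The following test never gives a false positive.

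**Lemma 2.1.** *Let $w_1\in\mathbb C$, $\delta>0$, $r\ge1$, and $a_0,\dots,a_r\in\mathbb C^n$. For $l<r$, let $q_l$ be an $\omega$-product with $v_l\equiv w_1a_l+\delta a_{l+1}$. If*

$$Z\equiv\sum_{l<r}\big(\|4a_l+q_l-6v_l\|+\omega\|v_l\|\big)+7\delta\|a_r\|<5\omega\|a_0\|,\tag{2.1}$$

*then the disc $|w-w_1|\le\delta$ is a witness.*

*Proof.* Suppose that $\sigma_{\min}(P(w))\ge5\omega$ on the disc. Write $P(w_1+\delta\zeta)^{-1}=\sum_lR_l\zeta^l$. Cauchy's estimate gives $\|R_l\|\le1/(5\omega)$. Comparing coefficients gives $R_0P(w_1)=I$ and $R_lP(w_1)=-\delta R_{l-1}(A-6I)$ for $l\ge1$. Hence

$$\sum_{l<r}R_l\big[4a_l+(A-6I)v_l\big]=a_0+\delta R_{r-1}(A-6I)a_r .$$

This implies $5\omega\|a_0\|\le Z$, a contradiction.

Thus $\sigma_{\min}(P(w))<5\omega$ at some point of the disc. This point is not $0$, so it equals $w(z)$ for a finite $z$. If $|z|>3/2$, then

$$\sigma_{\min}(P(w))\ge\frac{4(|z|-1)}{|z|+6}>\frac4{15}>5\omega .$$

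Therefore $|z|\le3/2$, and $\sigma_{\min}(A-zI)<5\omega\cdot15/8<10\omega$. ∎

### 2.2. The working domain.

The solver keeps a finite list $\mathcal W$ of witnesses and a parameter $\gamma\in(0,1/16]$. Set $\ell\equiv\log(1/(\gamma\omega))$ and $\theta\equiv\omega/16$.

For $|t|\le8/9$, let $\varrho(w,t)\equiv|w-t|/|1-\bar tw|$. We also allow $t=1$, with $\varrho(w,1)\equiv1$. Define

$$G(w,t)\equiv\log\max\{\varrho(w,t),\theta\}-\log\max\{|w|,\theta/3\}\qquad(|w|\le1),$$

and extend $G$ continuously by zero to $|w|>1$. Differentiation gives, almost everywhere,

$$|G|\le\log\frac3\theta,\qquad|\nabla_wG|\le\frac C{\theta+|w-t|}+\frac C{\theta+|w|}.\tag{2.2}$$

Also, $G$ is $(C/\theta)$-Lipschitz in $t$ on $|t|\le8/9$. We can therefore fix a finite set $\mathcal T_\gamma$ of allowed values of $t$, with $\log|\mathcal T_\gamma|\le C\ell$, such that every $G(\cdot,t)$ is uniformly within $\gamma$ of $G(\cdot,t')$ for some $t'\in\mathcal T_\gamma$.

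For a probability measure $\nu$, write $U_\nu(w)\equiv\int G(w,t)\,d\nu(t)$. Let $\mathcal N(\gamma,\mathcal W)$ be the compact convex set of probability measures on $\mathcal T_\gamma$ satisfying

$$U_\nu(w_0)\ge4\gamma,\qquad\int\min_{w\in\Delta}G(w,t)\,d\nu(t)\le\gamma\quad\text{for all }\Delta\in\mathcal W.\tag{2.3}$$

The minimum is taken inside the integral because a witness locates a pseudoeigenvalue only approximately.

**Lemma 2.2.** *There is an absolute constant $c_0>0$ such that $\mathcal N(\gamma,\mathcal W)$ is nonempty for every list of witnesses whenever $\gamma\le c_0\,g_{12\omega}/\log(1/\omega)$.*

*Proof.* Write $\Lambda=\Lambda_{12\omega}$, and let $g(z)$ be its exterior Green's function. Each component of $\Lambda$ contains a disc of radius $12\omega$ about an eigenvalue. In particular, the domains used below are regular for the Dirichlet problem.

Let $\Omega_*$ be the component of $\mathbb D\setminus w(\Lambda)$ containing $0$. Let $\hat g$ be its Green's function with pole at $0$, extended by zero. In the $z$-variable, $\Omega_*$ contains the exterior of the two discs $|z|\le3/2$ and $|z-6|\le4$. By domain monotonicity, on the circle $|z|=7/4$ we have

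$$\hat g(w(z))\ge c,\qquad g(z)\le\log(1/\omega).$$

Both functions vanish on $\partial\Lambda$. The maximum principle inside this circle gives

$$\hat g(w_0)\ge c\,g_{12\omega}/\log(1/\omega).\tag{2.4}$$

Let $\nu_*$ be the harmonic measure of $\Omega_*$ at $0$, with its mass on the unit circle moved to $t=1$. The representation of the Green's function by harmonic measure reads

$$\hat g(w)=-\log|w|+\int\log\varrho(w,t)\,d\nu_*(t),\qquad w\in\mathbb D\setminus\partial\Omega_* .$$

Thus $U_{\nu_*}(w_0)\ge\hat g(w_0)$.

If $\lambda\in\Lambda_{10\omega}$, the disc of radius $2\omega$ about $\lambda$ lies in $\Lambda$. Hence $|w(\lambda)-t|\ge8\omega/(7.5)^2>\omega/8$ for $t\in w(\partial\Lambda)$, and so $\varrho(w(\lambda),t)\ge\theta$. The truncations in $G$ are then inactive, and $U_{\nu_*}(w(\lambda))=0$.

Rounding $\nu_*$ to $\mathcal T_\gamma$ changes its potential by at most $\gamma$. The rounded measure therefore satisfies (2.3) if $5\gamma\le\hat g(w_0)$. Now apply (2.4). ∎

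Fix $\nu\in\mathcal N(\gamma,\mathcal W)$ and write $U=U_\nu$. The *working domain* is the open set

$$\Omega\equiv\{w:U(w)>3\gamma\}.$$

Its closure lies in $\mathbb D$. It contains $w_0$ and the disc $|w|\le\theta/3$, on which $U\ge\log3$.

We next divide the domain into cells. Put $K\equiv K_0\ell$, with $K_0$ chosen below. For a square $Q$ with center $c_Q$ and side $\rho_Q$, let $\Delta_Q$ be the closed disc with center $c_Q$ and radius $\delta_Q\equiv K\rho_Q$. Set

$$o_Q(t)\equiv\max_{\Delta_Q}G(\cdot,t)-\min_{\Delta_Q}G(\cdot,t).$$

Starting from $[-1,1]^2$, divide a square into four whenever $\int o_Q\,d\nu>\gamma$. The undivided squares are the *cells*. By construction,

$$\int\min_{\Delta_Q}G(\cdot,t)\,d\nu(t)\ge2\gamma\qquad\text{for every cell }Q\text{ meeting }\Omega.\tag{2.5}$$

**Lemma 2.3.** *If $K_0$ is a sufficiently large absolute constant, there are at most $C\ell^5\gamma^{-2}$ cells. They have at most $(K/700)^2$ different sizes, and each satisfies $\log(1/\rho_Q)\le C\ell$.*

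*Proof.* By (2.2), a divided square has $\rho_Q\ge c\gamma\theta/K$. There are thus at most $C(\ell+\log K)$ generations, with $C$ independent of $K_0$. This is at most $(K/700)^2$ for large $K_0$, which we now fix.

Consider one generation, with side $\rho$, and fix $t$. At most $CK^2$ centers lie within $2K\rho$ of $\{0,t\}$, and for those squares $o_Q(t)\le C\ell$. For the others, (2.2) gives

$$o_Q(t)\le CK\rho/\operatorname{dist}(c_Q,\{0,t\}).$$

Summing over the lattice of centers yields

$$\sum_Qo_Q(t)^2\le CK^2\ell^2+CK^2\log(4/\rho)\le C\ell^4 .$$

A divided square has $\int o_Q^2\,d\nu>\gamma^2$. Hence at most $C\ell^4\gamma^{-2}$ squares are divided in each of the $O(\ell)$ generations. ∎

### 2.3. A weighted Bergman space.

Let $r\equiv\lceil\log_{16}(56K/\omega)\rceil$, so that $r\le C\ell$. Define

$$W_Q(w)\equiv1+\frac{|w-c_Q|^2}{\rho_Q^2},\qquad\varphi\equiv4(r+2)^2\sum_{\text{cells }Q}(1+\log W_Q)^2.$$

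Since

$$(\log W_Q)_{w\bar w}+|(\log W_Q)_w|^2=\frac1{\rho_Q^2W_Q},$$

with both terms on the left nonnegative, we have on $\mathbb D$

$$\varphi_{w\bar w}\ge\frac{8(r+2)^2}{\rho_Q^2W_Q}\quad\text{for each cell }Q,\qquad0\le\varphi\le\Phi\equiv C\ell^9\gamma^{-2}.\tag{2.6}$$

Let $\mathcal H\equiv L^2(\Omega,e^{-\varphi}\,d\mathrm{Area})$. Let $\mathcal B$ be its closed subspace of holomorphic functions, and let $\Pi$ be the orthogonal projection onto $\mathcal B$. Define $S_l:\mathcal H\to\mathcal B$ by

$$S_lh\equiv\sum_{\text{cells }Q}\Big(\frac{w-c_Q}{\delta_Q}\Big)^l\,\Pi(1_Qh).$$

The weight is chosen so that $\Pi(1_Qh)$ is concentrated near $Q$, in the following sense.

**Lemma 2.4.** *For $0\le l\le r$, one has $\|S_l\|\le16^{-l}$.*

*Proof.* Since $S_0=\Pi$, assume $l\ge1$. We use Hörmander's theorem [11, Lemma 4.4.1] in one variable. It states that if $\phi\in C^2(\Omega)$ is real and $\phi_{w\bar w}\ge\mu$, with $\mu$ positive and continuous, then $v_{\bar w}=h$ has a solution satisfying

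$$\int|v|^2e^{-\phi}\le2\int|h|^2e^{-\phi}/\mu$$

whenever the right side is finite.

We first derive a weighted estimate of the type in [1], [6]. Fix $Q$ and put $\psi\equiv\frac{l+2}2\log W_Q$. This function is bounded and subharmonic on $\Omega$, and $|\psi_{\bar w}|^2\le\varphi_{w\bar w}/32$ by (2.6). Given $h\in\mathcal H$, let $f=\Pi h$. Apply Hörmander's theorem with $\phi=\varphi+2\psi$ and $\mu=\varphi_{w\bar w}$ to the right side $(e^{2\psi}f)_{\bar w}$. We obtain

$$e^{2\psi}f=\tilde f+v,\qquad\tilde f\in\mathcal B,\qquad\|e^{-\psi}v\|\le\tfrac12\|e^\psi f\|.$$

Since $\langle f,\tilde f\rangle=\langle h,\tilde f\rangle$,

$$\|e^\psi f\|^2=\langle h,\tilde f\rangle+\langle f,v\rangle\le\tfrac32\|e^\psi h\|\,\|e^\psi f\|+\tfrac12\|e^\psi f\|^2.$$

Thus $\|e^\psi\Pi h\|\le3\|e^\psi h\|$. Because $W_Q\le2$ on $Q$, it follows that

$$\|W_Q^{(l+2)/2}\,\Pi(1_Qh)\|^2\le9\cdot2^{l+2}\|1_Qh\|^2.\tag{2.7}$$

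The centers of cells of one size lie on a lattice. Using $(1+x^2+y^2)^2\ge(1+x^2)(1+y^2)$, we see that their contribution to $\sum_QW_Q^{-2}$ is at most $(1+\pi)^2<25$. Lemma 2.3 and the Cauchy–Schwarz inequality now give, pointwise,

$$|S_lh|^2\le25\Big(\frac K{700}\Big)^2K^{-2l}\sum_QW_Q^{l+2}\,|\Pi(1_Qh)|^2.$$

Integrating and using (2.7), we find $\|S_l\|^2\le\frac{1800}{700^2}(2/K^2)^{l-1}\le256^{-l}$. ∎

Let $\mathcal B_j$ consist of the functions in $\mathcal B$ that vanish to order at least $j$ at $0$. Choose a unit vector $\phi_j$ in each one-dimensional space $\mathcal B_j\ominus\mathcal B_{j+1}$. For $k\ge1$, define

$$N\in\mathbb C^{k\times k},\qquad N_{ij}\equiv\langle w\phi_j,\phi_i\rangle,\quad0\le i,j<k.$$

This matrix represents multiplication by $w$, compressed to $\mathcal B\ominus\mathcal B_k$. It is strictly lower triangular, and $\|N\|\le1$.

Although $N$ is nilpotent, for a suitable $k$ it has an approximate eigenvector for $w_0$ with short support. Set

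$$\epsilon\equiv\frac{\omega^2}{240},\qquad d\equiv\Big\lceil\frac4\gamma\log\frac4\epsilon\Big\rceil.$$

**Lemma 2.5.** *There are an integer $k$ with $d\le k\le C\ell^9\gamma^{-3}$ and a unit vector $\xi\in\mathbb C^k$, supported on its last $d$ coordinates, such that $\|(N-w_0I)\xi\|\le\epsilon$.*

*Proof.* Let $f_j\in\mathcal B_j$ represent evaluation at $w_0$ on $\mathcal B_j$, and put $\beta_j\equiv\|f_j\|>0$. Testing with the constant function gives $\beta_0\ge\pi^{-1/2}$.

Let $f\in\mathcal B_j$ have unit norm, and let $\Omega'\equiv\{U>7\gamma/2\}$. By (2.2), each point of $\partial\Omega'$ is the center of a disc of radius $c\gamma\theta$ in $\Omega$. The mean value inequality therefore gives $|f|\le Ce^{\Phi/2}/(\gamma\theta)$ on $\partial\Omega'$. The function

$$\log|f(w)/w^j|+j\int\log\max\{\varrho(w,t),\theta\}\,d\nu(t)$$

is subharmonic in $\Omega$. It equals $\log|f|+jU$ at $w_0$ and on $\partial\Omega'$. Since $U(w_0)\ge4\gamma$, the maximum principle yields

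$$\beta_j\le C(\gamma\theta)^{-1}e^{\Phi/2}e^{-j\gamma/2}.$$

Comparing this with the lower bound on $\beta_0$, we find a positive multiple $k$ of $d$, with $k\le d+C(\Phi+\ell)/\gamma$, for which

$$\beta_k\le e^{-d\gamma/4}\beta_{k-d}\le\tfrac\epsilon4\,\beta_{k-d}.$$

The space $\mathcal S\equiv\mathcal B_{k-d}\ominus\mathcal B_k$ corresponds to the last $d$ coordinates and is invariant under $N$. It contains $\chi\equiv f_{k-d}-f_k$, and $\|\chi\|\ge\beta_{k-d}/2$. For $f\in\mathcal S$, the function $(w-w_0)f$ lies in $\mathcal B_{k-d}$ and vanishes at $w_0$. Hence

$$|\langle(N-w_0I)f,\chi\rangle|=|\langle(w-w_0)f,f_k\rangle|\le2\beta_k\|f\|\le\epsilon\|\chi\|\,\|f\|.$$

Thus the adjoint of $(N-w_0I)|_{\mathcal S}$ has a singular value at most $\epsilon$, and so does that operator itself. ∎

### 2.4. The recurrence.

Put $\alpha\equiv10/\omega$. Let $\Gamma$ be the lower triangular Cholesky factor determined by $\Gamma\Gamma^*=I+\alpha^2\xi\xi^*$. It is block diagonal, with blocks of orders $k-d$ and $d$. The following process takes the place of the Arnoldi process.

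> **Algorithm 2.6: Backward recurrence**
>
> Given $b$, for $j=k-1,k-2,\dots,0$, do:
>
> 1. Set $x_j=\frac14\big[w_0\bar\xi_jb+\sum_{i>j}N_{ij}(6x_i-y_i)\big]$.
> 2. Obtain an $\omega$-product $q_j$ with $\sum_{i\ge j}\Gamma_{ij}x_i$.
> 3. Set $y_j=\big(q_j-\sum_{i>j}\Gamma_{ij}y_i\big)/\Gamma_{jj}$.
> 4. If $j=k-d$, set $x=\sum_{i\ge j}\xi_ix_i$. If also $\sum_{i\ge j}\|x_i\|^2\le\alpha^2\|x\|^2$, return $x$.
>
> If nothing was returned, report failure together with $X=(x_0,\dots,x_{k-1})$.

A successful run uses $d$ products. The remaining $k-d$ steps are needed only to diagnose a failure.

**Lemma 2.7.** *A returned vector satisfies $\|b-Ax\|\le2\omega\|x\|$. After a failure, $X\ne0$, and*

$$D\equiv4X+(A-6I)XN\qquad\text{satisfies}\qquad\|D\|_F\le\tfrac32\,\omega\|X\|_F.\tag{2.8}$$

*Proof.* Imagine the recurrence completed in either case. Put $Y\equiv(y_0,\dots,y_{k-1})$ and $E\equiv Y-AX$. Step 1 gives

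$$4X+(Y-6X)N=w_0b\xi^*.\tag{2.9}$$

Steps 2 and 3 bound each column of $E\Gamma$, in norm, by $\omega$ times the corresponding column of $X\Gamma$. Summing squares gives

$$\|E\|_F^2+\alpha^2\|E\xi\|^2\le\omega^2\big(\|X\|_F^2+\alpha^2\|x\|^2\big).\tag{2.10}$$

The same inequality holds for the matrices $X'$ and $E'$ formed by the last $d$ columns.

Let $M\equiv\max\{\|X'\|_F,\alpha\|x\|\}$. The vector $\zeta\equiv(N-w_0I)\xi$ is supported on the last $d$ coordinates. Applying (2.9) to $\xi$ and using $6w_0=4$, we obtain

$$b-Ax=E\xi+\tfrac32\big[(A-6I)X+E\big]\zeta .$$

Consequently,

$$\|b-Ax\|\le\sqrt2\,\omega M/\alpha+12\epsilon M\le2\omega M/\alpha.\tag{2.11}$$

In a successful run $M=\alpha\|x\|$, which proves the first assertion.

After a failure, $\alpha\|x\|<M\le\|X\|_F$. Then (2.10) gives $\|E\|_F\le\sqrt2\,\omega\|X\|_F$, and (2.11) gives

$$\|b\|\le(1+2\omega)\|X\|_F/\alpha\le0.11\,\omega\|X\|_F.$$

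By (2.9), $D=w_0b\xi^*-EN$, and (2.8) follows. ∎

The next lemma converts a failure into information about $A$.

**Lemma 2.8.** *After a failure, one can find a cell $Q$ meeting $\Omega$ for which $\Delta_Q$ is a witness, using at most $5r$ further products in expectation.*

*Proof.* Regard $X$ and $D$ as operators on $\mathcal B$ that send $\phi_j$ to their $j$th columns and vanish on $\mathcal B_k$. Since $w\mathcal B_k\subset\mathcal B_k$,

$$Df=4Xf+(A-6I)X(wf)\qquad\text{for all }f\in\mathcal B.\tag{2.12}$$

Choose an orthonormal basis $\{h_i\}$ of $\mathcal H$ in which each member is supported in one cell. Since $X$ has finite rank, we can arrange that $X\Pi h_i\ne0$ for only finitely many $i$. Draw $i$ with probability $\|X\Pi h_i\|^2/\|X\|_F^2$; these numbers sum to one. Let $Q$ be the cell of $h_i$, and apply the test (2.1) with

$$w_1=c_Q,\qquad\delta=\delta_Q,\qquad a_l=XS_lh_i.$$

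Then $v_l=X(wS_lh_i)$. By (2.12) and $\delta_Q\le2K$, whatever the errors in the new products may be,

$$Z\le\sum_{l<r}\big(\|DS_lh_i\|+2\omega\|X(wS_lh_i)\|\big)+14K\|XS_rh_i\|.$$

For any Hilbert–Schmidt operator $T$ on $\mathcal B$, the Cauchy–Schwarz inequality and Lemma 2.4 give

$$\mathbb E\,\frac{\|TS_lh_i\|}{\|a_0\|}=\sum_i\frac{\|X\Pi h_i\|\,\|TS_lh_i\|}{\|X\|_F^2}\le16^{-l}\,\frac{\|T\|_F}{\|X\|_F}.$$

Multiplication by $w$ is a contraction. With (2.8) and the definition of $r$, we conclude that

$$\mathbb E\,\frac Z{\|a_0\|}\le\frac{16}{15}\Big(\frac32+2\Big)\omega+\frac\omega4<4\omega.$$

By Markov's inequality, the test passes with probability at least $1/5$, conditionally on all earlier trials. Each trial uses $r$ products. We repeat until the test passes and apply Lemma 2.1. ∎

### 2.5. The adaptive solver.

> **Algorithm 2.9: Adaptive solver**
>
> Initialize $\gamma=1/16$ and $\mathcal W=\emptyset$. Retain both between right-hand sides.
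>
> For each right-hand side $b$, do:
>
> 1. While $\mathcal N(\gamma,\mathcal W)$ is empty, halve $\gamma$.
> 2. Let $\nu$ maximize $\operatorname{Ent}(\nu)\equiv-\sum_t\nu_t\log\nu_t$ over $\mathcal N(\gamma,\mathcal W)$.
> 3. Construct the cells, $N$, and $\xi$ from $\nu$, taking the least $k$ allowed by Lemma 2.5. Apply Algorithm 2.6.
> 4. If it succeeds, return $x$. Otherwise, add the witness from Lemma 2.8 to $\mathcal W$ and go to step 1.

We state the main theorem in unscaled form. The algorithm is applied to $A/L$ and $b/L$.

**Theorem 2.10.** *Let $A\in\mathbb C^{n\times n}$, $\omega>0$, $L\ge\max\{\|A\|,24\omega\}$, and $\kappa=L/\omega$. Apply Algorithm 2.9, with arbitrary $\omega$-products, to a sequence of right-hand sides, each of which may depend on the preceding computation.*

*(a) Every returned vector satisfies $\|b-Ax\|\le2\omega\|x\|$. Equivalently, $(A+E)x=b$ for some $E$ with $\|E\|\le2\omega$.*

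*(b) Suppose that $g_{12\omega}(A)>0$, and let $m=1+1/g_{12\omega}(A)$. Then almost surely a vector is returned for every right-hand side. Each successful run uses at most $Cm\log^2\kappa$ products. All failed runs and tests together use at most $Cm^5\log^{17}(m\kappa)$ products in expectation.*

*Proof.* Part (a) is Lemma 2.7. For (b), note that scaling $A$ and $\omega$ together leaves $g_{12\omega}$ unchanged. Every member of $\mathcal W$ is a witness. Lemma 2.2 therefore shows that, at all times,

$$\gamma^{-1}\le Cm\log\kappa,\qquad\ell\le C\log(m\kappa).\tag{2.13}$$

A successful run thus uses $d\le Cm\log^2\kappa$ products.

We count the failures at a fixed $\gamma$. Suppose that a run with $\nu$ fails and that $\nu'$ is the next measure chosen at the same $\gamma$. For the new witness, the integral in (2.3) is at least $2\gamma$ under $\nu$, by (2.5). Under $\nu'$ it is at most $\gamma$. By (2.2),

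$$\|\nu-\nu'\|_1\ge\gamma/\log(3/\theta).$$

By Pinsker's inequality, entropy is strongly concave with modulus one in the $1$-norm. Since $\nu$ maximizes it over a convex set containing $\nu'$,

$$\operatorname{Ent}(\nu)-\operatorname{Ent}(\nu')\ge\tfrac12\|\nu-\nu'\|_1^2\ge c\gamma^2/\ell^2.$$

Entropy lies between $0$ and $\log|\mathcal T_\gamma|\le C\ell$. Hence there are at most $C\ell^3\gamma^{-2}$ failures at this $\gamma$, over all right-hand sides.

By Lemmas 2.5 and 2.8, each failure has conditional expected cost at most $k+5r\le C\ell^9\gamma^{-3}$. Summing $C\ell^{12}\gamma^{-5}$ over the dyadic values of $\gamma$ permitted by (2.13) completes the proof. ∎

### 2.6. A local convergence analysis.

We return to (1.1), with the accuracy assumption of [3].

*Assumption 2.11.* There is a neighborhood $\mathcal U$ of $u_*$ such that

$$\omega_*\equiv\limsup_{\sigma\to0}\ \sup_{u\in\mathcal U,\ \|v\|\le1}\Big\|\frac{\tilde F(u,u+\sigma v)-F(u)}\sigma-F'(u)v\Big\|<\infty.$$

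For real $v\ne0$, form a product by applying (1.2) to $v/\|v\|$ and multiplying by $\|v\|$. For complex $v$, treat the real and imaginary parts separately. A product then costs at most two evaluations of $\tilde F$.

The Newton iteration is

$$u_{i+1}=u_i+\operatorname{Re}x^{(i)},\tag{2.14}$$

where $x^{(i)}$ is returned by Algorithm 2.9 for $b=-F(u_i)$, using products formed at $u_i$. The pair $(\gamma,\mathcal W)$ is carried from one Newton step to the next.

**Theorem 2.12.** *Suppose that Assumption 2.11 holds. Let $\omega>\omega_*$ and $L\ge\max\{\|J\|,24\omega\}$, and suppose that $g_{12\omega}(J)>0$. Set $m=1+1/g_{12\omega}(J)$ and $\kappa=L/\omega$. Then*

$$\eta\equiv\frac{2\omega\|J^{-1}\|}{1-2\omega\|J^{-1}\|}<\frac15 .$$

*For each $t\in(\eta,1)$, if $u_0$ is sufficiently near $u_*$ and the difference steps are uniformly sufficiently small, then almost surely (2.14) is defined for all $i$, and*

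$$\|J(u_{i+1}-u_*)\|\le t\,\|J(u_i-u_*)\|.\tag{2.15}$$

*The first $p$ steps use $p$ evaluations of $F$. Their expected number of evaluations of $\tilde F$ is bounded by (1.5).*

*Proof.* Since $0\notin\Lambda_{12\omega}(J)$, we have $\omega\|J^{-1}\|<1/12$, and so $\eta<1/5$.

By Assumption 2.11 and the continuity of $F'$, all products formed near $u_*$ with small difference steps are $\omega$-products of the fixed matrix $J$. This includes complex products, since the squared errors of the two parts add. Theorem 2.10 therefore applies with $A=J$ as long as the iterates remain near $u_*$.

Write $u=u_i$ and $x=x^{(i)}$. Part (a) of that theorem gives

$$\|F(u)+Jx\|\le2\omega\|J^{-1}\|\big(\|F(u)\|+\|F(u)+Jx\|\big).$$

Hence $\|F(u)+J\operatorname{Re}x\|\le\eta\|F(u)\|$. Now

$$J(u_{i+1}-u_*)=\big[F(u)+J\operatorname{Re}x\big]-\big[F(u)-J(u-u_*)\big],$$

and the second bracket is $o(\|u-u_*\|)$. Thus (2.15) holds on a sufficiently small ball about $u_*$ in the norm $\|J\cdot\|$, and that ball is invariant. The evaluation count follows from Theorem 2.10(b). ∎

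*Remark.* Condition (1.3) does not imply $g_{12\omega}(J)>0$. The theorem of [3] also covers problems that require a number of inner iterations growing with $n$.

## 3. Sharpness and examples.

### 3.1. A lower bound.

The next theorem adapts the usual reduction of general algorithms to Krylov methods; see [14] and, for randomized algorithms, [4], [5], [7]. Call $A'$ a *replica* of $A$ if it is unitarily similar to a direct sum of copies of $A$. Replicas have the same pseudospectra and the same norm as $A$, so Theorem 2.10 holds uniformly over them.

**Theorem 3.1.** *Let $A$ be invertible, with $0<\omega\|A^{-1}\|\le1/12$. Consider a randomized method, possibly depending on $A$, that must answer each of $p$ right-hand sides before seeing the next. Suppose that, for all replicas $A'$, all right-hand sides, and all $\omega$-products, it almost surely achieves $\|b-A'x\|\le\|b\|/5$ and uses at most $\bar k<\infty$ products in expectation. Then $g_\omega(A)>0$, and*

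$$\bar k\ge p\,\big(1/g_\omega(A)-1\big).$$

*Proof.* Let $\mu$ be the harmonic measure at $0$ of the component of the complement of $\Lambda_\omega$ containing $0$. Let $f$ be a polynomial of degree at most $j$ with $f(0)=1$. Subharmonicity gives $\int\log|f|\,d\mu\ge-jg_\omega$, and hence $\int|f|^2d\mu\ge e^{-2jg_\omega}$.

Fix an integer $k_0>\bar k$. By Carathéodory's theorem, there is a finitely supported probability measure $\sum_s\mu_s\delta_{z_s}$ on $\Lambda_\omega$ that gives the same values of $\int|f|^2$ for degrees at most $k_0+1$. Choose unit vectors $v_s$ and matrices $E_s$ with $\|E_s\|\le\omega$ and $(A+E_s)v_s=z_sv_s$. Put

$$A_0=\bigoplus_sA,\qquad B_0=\bigoplus_s(A+E_s),\qquad b_0=\bigoplus_s\sqrt{\mu_s}\,v_s,$$

and call their dimension $n_0$. For $f$ as above,

$$\|f(B_0)b_0\|\ge e^{-jg_\omega},\qquad j\le k_0+1.\tag{3.1}$$

Let $V$ be a Haar-distributed unitary matrix on $\mathbb C^{n_0}\otimes\mathbb C^R$. Take $A'=V(A_0\otimes I)V^*$. Answer all products with $B'=V(B_0\otimes I)V^*$, and present the right-hand sides $b_i=V(b_0\otimes e_i)$.

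Fix the method's random choices, and expose $V^*$ only on the span of the vectors seen so far. On the orthogonal complement it remains Haar-distributed. When the method names a vector, as a query or an answer, the preimage of its new component therefore has a uniformly random direction in the unexposed subspace. We may generate that direction by projecting a fresh standard Gaussian vector.

Let $\mathcal S_i\subset\mathbb C^R$ be spanned by $e_1,\dots,e_{i-1}$ and the $n_0$ blocks of each of the first $k_0+p$ Gaussian vectors. Then $\operatorname{dist}(e_i,\mathcal S_i)\to1$ in probability as $R\to\infty$.

Suppose that at most $k_0$ products are used in all, with $k_i$ of them used for $b_i$. The space $\mathbb C^{n_0}\otimes\mathcal S_i$ is invariant under $B_0\otimes I$. Induction on the products shows that the answer $x$ for $b_i$ satisfies

$$V^*(b_i-B'x)\in f(B_0)b_0\otimes e_i+\mathbb C^{n_0}\otimes\mathcal S_i$$

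for some polynomial $f$ with $f(0)=1$ and degree at most $k_i+1$. On the other hand,

$$\|b_i-B'x\|\le\tfrac15+\tfrac1{12}\cdot\tfrac65=0.3 .$$

If $\operatorname{dist}(e_i,\mathcal S_i)\ge0.9$, then (3.1) forces $(k_i+1)g_\omega\ge\log3>1$. This holds for all $i$ with probability at least $1-\bar k/k_0-o(1)$. Letting first $R$ and then $k_0$ tend to infinity proves both assertions. ∎

If $144\,\omega\|A^{-1}\|\le1$, we may apply Theorem 3.1 with $12\omega$ in place of $\omega$ to obtain the lower bound $p(m-2)$. The cost of a successful run is then within a factor $O(\log^2\kappa)$ of one plus the best dimension-independent cost per system at error level $12\omega$. The change of level matters, since $g_\omega$ can be much larger than $g_{12\omega}$.

### 3.2. Failure of the Arnoldi basis.

Theorem 2.12 is false for finite-difference GMRES. Let $n\ge258$ and $a=(1,h,\dots,h)^T$, where $h=(n-1)^{-1/2}$. Define a symmetric tridiagonal matrix $T$ by

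$$v^TTv=\sum_{j<n}\Big(\frac{v_j}{a_j}-\frac{v_{j+1}}{a_{j+1}}\Big)^2 .$$

Its null space is spanned by $a$. For $\beta>0$, let $J=I+\beta T$, $F(u)=Ju$, and $\tilde F(u,u+v)=J(u+v)+e(v)$, where $e(0)=0$ and

$$e(v)=-\frac{4h}3\,\frac{\sum_{j\ge2}v_j^3}{\|v\|^2}\,e_1 .$$

Then $\omega_*\le4h/3<1/12$, and $J$ is symmetric with smallest eigenvalue $1$. Theorem 2.12 applies for any $\omega\in(4h/3,1/12)$.

If the right-hand side is $e_1$ and the initial guess is zero, the Arnoldi vectors are $\pm e_j$. Hence GMRES behaves exactly as it would for

$$B=J-e_1z^T,\qquad z=\tfrac{4h}3(0,1,\dots,1)^T.$$

Let $\beta\to\infty$. The first $n-1$ columns of $B/\beta$ tend to a basis of $a^\perp$, so the recursive residual before step $n$ has limit at least $1/\sqrt2$. With a forcing term at most $1/2$, GMRES therefore returns $x=B^{-1}e_1$. Since $J^{-1}e_1\to a/2$, we have $z^TJ^{-1}e_1\to2/3$, and

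$$e_1-Jx=-\frac{z^TJ^{-1}e_1}{1-z^TJ^{-1}e_1}\,e_1\longrightarrow-2e_1 .$$

For large $\beta$, Newton–GMRES thus diverges from every nonzero multiple of $J^{-1}e_1$. Here $\omega_*\|J^{-1}\|$ can be made arbitrarily small by increasing $n$.

### 3.3. Two families of Jacobians.

Suppose first that $\Lambda_{12\omega}(J)$ lies in a rotated and scaled copy of

$$\{\rho e^{i\phi}:1/R\le\rho\le1,\ |\phi|\le\pi-\vartheta/2\},\qquad R\ge600,\quad0<\vartheta<2\pi.$$

By [4, Thm. 1.9], the Green's function of this set at the origin is at least $\vartheta^2R^{-\pi/\vartheta}/(\pi^3e)$. Under the other hypotheses of Theorem 2.12, each successful run therefore uses $O(\vartheta^{-2}R^{\pi/\vartheta}\log^2\kappa)$ evaluations. The solver is not told $R$, $\vartheta$, or the direction of the gap.

Now let $J$ be orthogonal, with eigenvalues the $j$th roots of unity, where $j\ge38$. Exact GMRES terminates within $j$ steps on every replica. If $12\omega<\sin(\pi/j)$, Theorem 2.10 gives a dimension-independent cost. If $\sin(\pi/j)\le\omega\le1/12$, the discs forming $\Lambda_\omega$ surround the origin, and Theorem 3.1 shows that no method has such a cost.

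## 4. Summary and conclusions.

A matrix-free solver can adapt to an unknown matrix even when its products carry arbitrary errors of a fixed size $\omega$. Given $\omega$ and a norm bound, Algorithm 2.9 attains backward error $2\omega$ whenever the $12\omega$-pseudospectrum neither contains nor surrounds the origin. Its cost per system follows the pseudospectral GMRES bound up to logarithmic factors, and its total expected cost of adaptation is polynomial in that bound and those logarithms. For Newton's method, this replaces (1.3) by a condition that does not involve $n$. For $\omega\|A^{-1}\|\le1/12$, Theorem 3.1 shows that the condition is necessary for a dimension-independent cost, up to the factor $12$.

These results concern evaluation counts. The recurrence coefficients come from scalar problems that do not involve $n$, but we have not bounded the cost of solving those problems, analyzed rounding errors, or tested the method numerically. We also do not know whether the exponent $5$ in (1.5) can be reduced to $1$, or whether the factor $12$ can be brought near $1$ while the overhead remains polynomial.
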